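# A short proof of the overfitting bound for interpolation consistency training

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short, self-contained proof of the theorem of Verma et al. (2022) that bounded derivatives at unlabeled points limit overfitting at labeled points. The proof follows a single maximizer of the randomly signed loss. Flipping one sign replaces Talagrand's contraction lemma, and Bessel's inequality replaces the computation of the Rademacher complexity of the predictors. We obtain the stated constants, which the original argument misses by a factor of two, and the dependence on the distance to the unlabeled points improves from linear to quadratic. The two companion theorems follow in a few lines each.

## 1. Introduction

Semi-supervised methods constrain a predictor at unlabeled points in the hope that it will then need fewer labels. Verma et al. (2022) analyze one such method, Interpolation Consistency Training (ICT), in three theorems. The first expands the ICT loss in the derivatives of the predictor. The second, which we treat as the main theorem, bounds the classification error of every predictor whose derivatives are bounded at the unlabeled points. The third is a variant for predictors that are confident at those points.

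The published proof of the main theorem rests on five lemmas. It passes from the losses to the predictors by *Talagrand's contraction lemma*, which is quoted without proof. It then estimates the Rademacher complexity of the predictors by moving a supremum through an infinite series of random tensors.

We observe that the supremum can be removed at the outset. For each choice of random signs, pick a predictor that maximizes the signed loss. When the $i$th sign changes from $-1$ to $+1$, this predictor either stays the same or is replaced by one with a smaller margin at the $i$th example. This bounds the complexity by the values of $m$ deterministic functions, and Bessel's inequality bounds their derivatives. No induction is needed. Apart from elementary analysis, the only result we quote is McDiarmid's inequality.

Proving the theorem at full strength also requires a repair. The margin loss of Verma et al. is a function of $y(2f(x)-1)$, so its Lipschitz constant in $f(x)$ is $2/\rho$, whereas their Lemma 3 uses $1/\rho$. With the correct constant, their argument gives twice the stated complexity term. We recover the factor from the fact that a gradient step cannot take the predictor outside $[0,1]$.

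## 2. Interpolation consistency training

Write $\mathrm{Mix}_\lambda(a,b)=\lambda a+(1-\lambda)b$ for $\lambda\in[0,1]$ (Zhang et al., 2018). In the version of ICT covered by the theory, two unlabeled points $u,u'\in\mathbb R^d$ contribute the penalty

$$\ell_{\mathrm{ICT}}=\big(f(\mathrm{Mix}_\lambda(u,u'))-\mathrm{Mix}_\lambda(f(u),f(u'))\big)^2 .$$

In Verma et al. (2022, Section 4.1), the predictor $f$ is a real analytic network with a sigmoid output. We use only that $f:\mathbb R^d\to[0,1]$ is real analytic, and we call any such function a *predictor*.

## 3. Theoretical analysis

Section 3.1 fixes the notation. Section 3.2 expands the ICT loss, and Section 3.3, which does not depend on that expansion, proves the bounds on overfitting. Theorems are numbered as in Verma et al. (2022).

### 3.1. Preliminaries

Let $\partial^kf(u)\in\mathbb R^{d^k}$ list the partial derivatives of order $k$, with $\partial^0f=f$. All norms are Euclidean. Fix a finite unlabeled dataset $\hat S$ and a number $\tau_{\bar S}$ for each $\bar S\subseteq\hat S$. Let $\mathcal F$ be any fixed nonempty class of predictors such that

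$$\|\partial^kf(u)\|\le\tau_{\bar S}\qquad\text{for all } f\in\mathcal F,\ u\in\bar S\subseteq\hat S,\ k\ge1 .$$

This covers the class $\mathcal F_{\hat S,\tau}$ of Verma et al.

The labeled sample $S=((x_i,y_i))_{i=1}^m$ is i.i.d., with $y_i\in\{-1,+1\}$. For nonempty $\bar S\subseteq\hat S$, assign each $x_i$ to a nearest point $u\in\bar S$, breaking ties by any fixed rule. This partitions $\{1,\dots,m\}$ into cells $I_u$. Put

$$R_{S,\bar S}=\max_i\min_{u\in\bar S}\|x_i-u\|,\qquad N_{S,\bar S}=\frac1m\sum_{u\in\bar S}\sqrt{|I_u|}.$$

To each predictor $f$ we attach $g=2f-1$, which takes values in $[-1,1]$. For $\rho>0$, the classification loss and the margin loss are

$$\ell_{01}(f(x),y)=\mathbb 1\{yg(x)\le0\},\qquad \ell_\rho(f(x),y)=\min\{1,\max\{0,\,1-yg(x)/\rho\}\}.$$

For a loss $\ell$, let $L(f)$ be its expectation and $\hat L(f)$ its average over $S$, with matching subscripts. Throughout, $\delta\in(0,1)$ and

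$$\varepsilon=\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

A minimum over the empty set is $\infty$, and suprema are taken to be measurable, as usual.

We record two elementary facts. The first is Taylor's formula. If $h$ is real analytic on $\mathbb R^d$ and $\sup_k\|\partial^kh(u)\|<\infty$, then for all $v\in\mathbb R^d$,

$$h(u+v)=\sum_{k\ge0}\frac{\langle\partial^kh(u),v^{\otimes k}\rangle}{k!},\qquad |\langle\partial^kh(u),v^{\otimes k}\rangle|\le\|\partial^kh(u)\|\,\|v\|^k. \tag{1}$$

The inequality is Cauchy–Schwarz, since $\|v^{\otimes k}\|^2=(\sum_jv_j^2)^k$. It shows that the Taylor series of $t\mapsto h(u+tv)$ converges on all of $\mathbb R$, so the identity theorem gives the equality. For the tail $q(r)=\sum_{k\ge2}r^k/k!$, the ratio $q(r)/r^2$ increases on $r>0$. As $e^{3/4}<17/8$ and $e<3$,

$$q(r)\le\tfrac23r^2\ \text{ on }[0,\tfrac34],\qquad q(r)\le r^2\ \text{ on }[0,1]. \tag{2}$$

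The second fact concerns independent uniform signs $\xi_1,\dots,\xi_m$. They are orthonormal, so any vector-valued function $W$ of $\xi$ satisfies Bessel's inequality $\sum_i\|\mathbb E[\xi_iW]\|^2\le\mathbb E\|W\|^2$. By Cauchy–Schwarz, for any set $I$ of indices,

$$\sum_{i\in I}\|\mathbb E[\xi_iW]\|\le\sqrt{|I|}\,\big(\mathbb E\|W\|^2\big)^{1/2}. \tag{3}$$

### 3.2. The ICT loss and higher-order derivatives

The expansion of the loss takes one application of Taylor's theorem. We correct two slips in the published remainder: its tensor power must be $K+1$ for the inner product to be defined, and its first term lacks a factor $\hat\lambda$.

**Theorem 1.** *Let $f$ be real analytic on $\mathbb R^d$, and let $\Delta=u'-u$, $\hat\lambda=1-\lambda$ and $K\ge1$. There is $(\zeta,\zeta')\in[0,\hat\lambda]\times[0,1]$ such that*

$$\ell_{\mathrm{ICT}}=\Big(\sum_{k=2}^K\frac{\hat\lambda-\hat\lambda^k}{k!}\langle\partial^kf(u),\Delta^{\otimes k}\rangle+E\Big)^2,$$

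*where*

$$E=\frac{\hat\lambda}{K!}\Big\langle(1-\zeta')^K\partial^{K+1}f(u+\zeta'\Delta)-(\hat\lambda-\zeta)^K\partial^{K+1}f(u+\zeta\Delta),\ \Delta^{\otimes(K+1)}\Big\rangle .$$

*In particular, $E=O(\|\Delta\|^{K+1})$ as $\Delta\to0$.*

**Proof.** Let $\psi(t)=\lambda f(u)+\hat\lambda f(u+t\Delta)-f(u+\hat\lambda t\Delta)$, so that $\psi(0)=0$ and $\ell_{\mathrm{ICT}}=\psi(1)^2$. For $k\ge1$,

$$\psi^{(k)}(t)=\big\langle\hat\lambda\,\partial^kf(u+t\Delta)-\hat\lambda^k\partial^kf(u+\hat\lambda t\Delta),\ \Delta^{\otimes k}\big\rangle .$$

In particular $\psi'(0)=0$. Expand $\psi(1)$ at $0$ to order $K$, with the Cauchy remainder $(1-\zeta')^K\psi^{(K+1)}(\zeta')/K!$, and set $\zeta=\hat\lambda\zeta'$. □

### 3.3. On overfitting

We start with the standard reduction to random signs. Given a loss $\ell$, write $\ell_i(f)=\ell(f(x_i),y_i)$ and

$$H(S)=\mathbb E_\xi\sup_{f\in\mathcal F}\sum_{i=1}^m\xi_i\ell_i(f).$$

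We use the inequality of McDiarmid (1989): if $Z$ is a function of $m$ independent variables and changing any one of them changes $Z$ by at most $c$, then $Z\le\mathbb EZ+cm\varepsilon$ with probability at least $1-\delta$.

**Lemma 1.** *Let $\ell$ take values in $[0,1]$, and suppose that $2H(S)\le mB(S)$ for all $S$. Then each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$:*

$$L(f)\le\hat L(f)+\mathbb E_SB(S)+\varepsilon,\qquad L(f)\le\hat L(f)+B(S)+3\varepsilon .$$

**Proof.** Let $G=m\sup_f(L(f)-\hat L(f))$, and let $\ell_i'$ be the losses on an independent copy of $S$. By Jensen's inequality, and because the $i$th examples of the two samples may be exchanged,

$$\mathbb EG\le\mathbb E\sup_f\sum_i(\ell'_i(f)-\ell_i(f))=\mathbb E\sup_f\sum_i\xi_i(\ell'_i(f)-\ell_i(f))\le2\,\mathbb EH .$$

Changing one example changes each of $G$ and $H$ by at most $1$. Apply McDiarmid's inequality to $G$ with $c=1$, and to $G-2H$ with $c=3$. □

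The next lemma supplies the missing factor of two.

**Lemma 2.** *Let $g:\mathbb R^d\to[-1,1]$ be real analytic, with $\|\partial^kg(u)\|\le2\tau$ for all $k\ge1$. Then $\|\partial^1g(u)\|^2\le\frac{16}3\tau\,(1-g(u)^2)$.*

**Proof.** We may assume that $\tau>0$ and, replacing $g$ by $-g$ if necessary, that $g(u)\ge0$. Let $b=\partial^1g(u)$ and $v=3b/(8\tau)$, so that $\|v\|\le3/4$. By (1) and (2),

$$1\ge g(u+v)\ge g(u)+\langle b,v\rangle-\tfrac43\tau\|v\|^2=g(u)+\frac{3\|b\|^2}{16\tau}.$$

The claim follows from $g(u)\ge g(u)^2$. □

We can now prove the main theorem.

**Theorem 2.** *Fix $\rho>0$. Let $\gamma(R)=\min\{R/(1-R),\,5R^2\}$ and*

$$B(S)=\frac2\rho\ \min_{\bar S\subseteq\hat S:\ R_{S,\bar S}<1}\big(1+\tau_{\bar S}\,\gamma(R_{S,\bar S})\big)N_{S,\bar S}.$$

*Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$:*

$$L_{01}(f)\le\hat L_\rho(f)+\mathbb E_SB(S)+\varepsilon,\qquad L_{01}(f)\le\hat L_\rho(f)+B(S)+3\varepsilon .$$

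**Proof.** Fix $S$ and $\bar S$ with $R=R_{S,\bar S}<1$, and write $\tau=\tau_{\bar S}$. Take $\ell=\ell_\rho\ge\ell_{01}$. By Lemma 1, it suffices to show that

$$\rho H(S)\le(1+\tau\gamma(R))\sum_{u\in\bar S}\sqrt{|I_u|}. \tag{4}$$

Since $H(S)$ involves only $2^m$ suprema, finite subclasses of $\mathcal F$ approximate it arbitrarily well. We may therefore assume that $\mathcal F$ is a finite list. Let $f_\xi$ be the first member of the list that maximizes $\sum_j\xi_j\ell_j(f)$, and define

$$g_\xi=2f_\xi-1,\qquad h_i=\mathbb E_\xi[\xi_i\,g_\xi].$$

*Step 1: flip one sign.* Fix all signs but the $i$th, and put $A=\sum_{j\ne i}\xi_j\ell_j$. Let $f_\pm$ and $g_\pm$ be the values of $f_\xi$ and $g_\xi$ at $\xi_i=\pm1$. Then

$$(A+\ell_i)(f_+)\ge(A+\ell_i)(f_-),\qquad (A-\ell_i)(f_-)\ge(A-\ell_i)(f_+).$$

If $f_+\ne f_-$, whichever comes later in the list wins its comparison strictly, and adding the two inequalities gives $\ell_i(f_+)>\ell_i(f_-)$. The loss is a nonincreasing, $1/\rho$-Lipschitz function of $y_ig(x_i)$, so

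$$\rho\,\big(\ell_i(f_+)-\ell_i(f_-)\big)\le-y_i\big(g_+(x_i)-g_-(x_i)\big).$$

This also holds when $f_+=f_-$. Halving and averaging over the other signs gives $\rho\,\mathbb E_\xi[\xi_i\ell_i(f_\xi)]\le-y_ih_i(x_i)$. Hence

$$\rho H(S)\le\sum_{i=1}^m|h_i(x_i)|. \tag{5}$$

*Step 2: apply Bessel's inequality in each cell.* Fix $u\in\bar S$ and let $a_k=(\mathbb E_\xi\|\partial^kg_\xi(u)\|^2)^{1/2}$. Then $a_0\le1$, and $a_k\le2\tau$ for $k\ge1$. Each $h_i$ is a finite linear combination of the $g_\xi$, so (1) applies to it and $\partial^kh_i(u)=\mathbb E_\xi[\xi_i\,\partial^kg_\xi(u)]$. By (1) and (3),

$$\sum_{i\in I_u}|h_i(x_i)|\le\sum_{k\ge0}\frac{R^k}{k!}\sum_{i\in I_u}\|\partial^kh_i(u)\|\le\sqrt{|I_u|}\,\big(a_0+Ra_1+2\tau q(R)\big). \tag{6}$$

*Step 3: evaluate the constant.* Averaging Lemma 2 over $\xi$ gives $a_1^2\le\frac{16}3\tau(1-a_0^2)$. By Cauchy–Schwarz against the unit vector $(a_0,\sqrt{1-a_0^2})$,

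$$a_0+Ra_1\le\sqrt{1+\tfrac{16}3\tau R^2}\le1+\tfrac83\tau R^2 .$$

By (2), the last factor in (6) is thus at most $1+c\tau R^2$, where $c=4$ for $R\le\frac34$ and $c=5$ otherwise. In both cases $cR(1-R)\le1$, so $cR^2\le\gamma(R)$. Summing (6) over $u$ and using (5) proves (4). □

Theorem 2 of Verma et al. (2022) is this statement with $\gamma(R)$ enlarged to $R/(1-R)$, and with $\ln(1/\delta)$ enlarged to $\ln(2/\delta)$ in the second inequality. It therefore follows with the constants as printed.

Lemma 2 and Step 3 serve only to sharpen the constant. Inserting $a_0\le1$ and $a_1\le2\tau$ into (6) ends the proof at once with the factor $1+2\tau(e^R-1)$. This is already smaller than the factor $2(1+\tau R/(1-R))$ that the original argument yields with the correct Lipschitz constant.

For confident predictors, Lemma 1 is all that is needed.

**Theorem 3.** *Let $\mathcal C_{\bar S}=\inf_{f\in\mathcal F}\min_{u\in\bar S}|f(u)-\frac12|$. Let $B^*(S)$ be the minimum of $N_{S,\bar S}$ over all $\bar S\subseteq\hat S$ with $R_{S,\bar S}<1$ and $\tau_{\bar S}R_{S,\bar S}<\mathcal C_{\bar S}(1-R_{S,\bar S})$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$:*

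$$L_{01}(f)\le\hat L_{01}(f)+\mathbb E_SB^*(S)+\varepsilon,\qquad L_{01}(f)\le\hat L_{01}(f)+B^*(S)+3\varepsilon .$$

**Proof.** Take such an $\bar S$, with $R$ and $\tau$ as before, and let $\ell=\ell_{01}$. For $i\in I_u$, (1) gives

$$|f(x_i)-f(u)|\le\frac{\tau R}{1-R}<\Big|f(u)-\frac12\Big| .$$

Thus $\ell_i(f)=(1-sy_i)/2$ throughout $I_u$, where $s=\pm1$ is the sign of $f(u)-\frac12$. Maximizing over $s$ in each cell separately,

$$2H(S)\le\sum_{u\in\bar S}\mathbb E_\xi\Big|\sum_{i\in I_u}\xi_iy_i\Big|\le\sum_{u\in\bar S}\sqrt{|I_u|}=mN_{S,\bar S}.$$

Lemma 1 completes the proof. □

This contains Theorem 3 of Verma et al. (2022). Their second inequality is stated with $\ln(1/\delta)$, although the union bound in their proof gives $\ln(2/\delta)$. Lemma 1 uses no union bound and gives the stated form.

## 4. Related work

The three statements, the nearest-neighbor cells and the use of Taylor series at unlabeled points are due to Verma et al. (2022). So is the observation behind Theorem 3 that a confident predictor keeps its sign on a cell. Theirs is the only earlier treatment of these theorems that we know of.

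Lemma 1 is standard. Bounds of this type go back to Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). Applying a concentration inequality directly to the difference between a deviation and a data-dependent penalty is a device from Koltchinskii (2001) and Bartlett et al. (2002).

Step 1 amounts to the monotone case of the contraction principle of Ledoux and Talagrand (1991). The usual proofs of that principle also compare two maximizers, but they replace the losses one coordinate at a time and maximize again after each replacement (Meir & Zhang, 2003; Maurer, 2016). Monotonicity lets us keep the same $f_\xi$ for all coordinates. Adding two optimality inequalities to obtain monotonicity is a familiar argument in mechanism design (Myerson, 1981).

Lemma 2 adapts the classical gradient inequality for nonnegative smooth functions (Glaeser, 1963). Srebro et al. (2010) prove that inequality by a gradient step and apply it to the loss. Here it is applied to the predictor as a function of its input.

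## 5. Conclusion

After symmetrization, the overfitting bound for ICT reduces to flipping one sign and applying Bessel's inequality to a Taylor series. One gradient step then gives the published constant. It also shows that the derivative term is at most $5\tau R^2$, so it vanishes quadratically as the unlabeled points approach the labeled ones and stays bounded as $R\to1$.
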